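# A SHORT PROOF OF THE SAFE CONVEX APPROXIMATION IN PROBABILITY-CONSTRAINED ESTIMATION OF GAUSSIAN PARAMETERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Linear estimation under a probability constraint on the mean squared error (MSE) is revisited for zero-mean Gaussian signal and noise with known positive definite covariances. Vorobyov, Eldar, Nemirovski, and Gershman approximated this problem by a convex program and used the Majorization Principle to show that the approximation is safe. A short, self-contained proof of their theorem is given, with the direction of one matrix inequality corrected. It rests on summation by parts and the inequality $\ln z\le z-1$, and it covers every feasible point, for real or complex data.

## 1. INTRODUCTION

A basic task in estimation theory, going back to Wiener [1], is to recover an $n\times1$ random vector $\mathbf x$ from

$$\mathbf y=\mathbf H\mathbf x+\mathbf w \tag{1}$$

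by a linear estimate $\hat{\mathbf x}=\mathbf G\mathbf y$. Here $\mathbf H$ is a known $m\times n$ matrix, and $\mathbf x$ and $\mathbf w$ are independent zero-mean Gaussian vectors with known covariances $\mathbf C_x,\mathbf C_w\succ\mathbf 0$.

The Wiener filter averages the MSE over $\mathbf x$, while the minimax estimator [2] guards against the worst $\mathbf x$ in a bounded set. Vorobyov, Eldar, Nemirovski, and Gershman [3] proposed instead to minimize a level that the MSE exceeds with probability at most $\delta$. Their main result [3, Theorem 3] is a convex program that is *safe*, meaning that its feasible points satisfy the probability constraint. Its proof combines the Chernoff-type approximation of [4], an argument that certain constraints are tight at the optimum, and the Majorization Principle [5, pp. 147–149].

Related Gaussian quadratic constraints are treated through log-determinants in [6, Ch. 4] and [7], and through other tail bounds in [8]. These works concern different programs, and we know of no other published proof of the theorem of [3].

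Our proof draws everything except the Chernoff bound from two scalar inequalities. Each is used once to show convexity and once to show safety. Section 2 gives the proof, Section 3 compares it with earlier arguments and credits its classical ingredients, and Section 4 concludes.

## 2. PROBABILITY-CONSTRAINED ESTIMATOR

### 2.1. Problem formulation

Let $\boldsymbol\Lambda\triangleq(\mathbf{GH}-\mathbf I)^H(\mathbf{GH}-\mathbf I)$, where $(\cdot)^H$ is the conjugate transpose. Averaging over the noise gives

$$E_{\mathbf w}\{\|\hat{\mathbf x}-\mathbf x\|^2\}=\mathrm{Tr}\{\mathbf G\mathbf C_w\mathbf G^H\}+\mathbf x^H\boldsymbol\Lambda\mathbf x. \tag{2}$$

For a fixed $\delta\in(0,1)$, the problem posed in [3] is

$$\min_{\mathbf G,t}\ \mathrm{Tr}\{\mathbf G\mathbf C_w\mathbf G^H\}+t\quad\text{subject to}\quad \Pr\{\mathbf x^H\boldsymbol\Lambda\mathbf x>t\}\le\delta. \tag{3}$$

Put $\mathbf B\triangleq(\mathbf{GH}-\mathbf I)\mathbf C_x^{1/2}$, which is affine in $\mathbf G$. The matrix $\boldsymbol\Lambda\mathbf C_x$ is similar to $\mathbf B^H\mathbf B$. We denote their common eigenvalues by $\lambda_1\ge\dots\ge\lambda_n\ge0$ and write $S_k\{\boldsymbol\Lambda\mathbf C_x\}\triangleq\lambda_1+\dots+\lambda_k$. Finally, let

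$$\phi(\gamma,a)\triangleq-\frac\gamma2\ln\Big(1-\frac{2a}\gamma\Big),\qquad \gamma>0,\quad 2a<\gamma. \tag{4}$$

### 2.2. Two scalar inequalities

For real $n\times1$ vectors, write $\mathbf a\trianglelefteq\mathbf b$ if $a_1+\dots+a_k\le b_1+\dots+b_k$ for $k=1,\dots,n$. The entries need not be sorted.

**Lemma 1:** If $\mathbf a\trianglelefteq\mathbf b$ and $s_1\ge\dots\ge s_n\ge0$, then

$$\sum_i s_ia_i\le\sum_i s_ib_i. \tag{5}$$

Also, with $c(s)\triangleq(s-1-\ln s)/2$,

$$\phi(\gamma,a)=\max_{s>0}\,\{sa-\gamma c(s)\}, \tag{6}$$

and the maximum is attained at $s=\gamma/(\gamma-2a)$.

*Proof:* With $s_{n+1}=0$, the difference of the two sides of (5) is $\sum_k(s_k-s_{k+1})\sum_{i\le k}(b_i-a_i)\ge0$. For (6), put $z=s(1-2a/\gamma)$. Then $\phi(\gamma,a)-sa+\gamma c(s)=\frac\gamma2(z-1-\ln z)$, which is nonnegative and vanishes at $z=1$. □

### 2.3. Safe convex approximation

**Theorem 1** ([3, Theorem 3], with (7e) corrected¹): In the model (1), with real or complex data and $\delta\in(0,1)$, consider the following program in $\gamma,t,\mathbf G,\boldsymbol\mu$ and a Hermitian matrix $\boldsymbol\Omega$:

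$$\min\ \mathrm{Tr}\{\mathbf G\mathbf C_w\mathbf G^H\}+t \tag{7}$$

subject to

$$\sum_{i=1}^n\phi(\gamma,\mu_i)-\gamma\ln\delta\le t, \tag{7a}$$

$$\gamma/2>\mu_1\ge\dots\ge\mu_n\ge0, \tag{7b}$$

$$S_k\{\boldsymbol\Lambda\mathbf C_x\}\le\sum_{i=1}^k\mu_i,\qquad k=1,\dots,n-1, \tag{7c}$$

$$\mathrm{Tr}\{\boldsymbol\Omega\mathbf C_x\}\le\sum_{i=1}^n\mu_i, \tag{7d}$$

$$\boldsymbol\Omega\succeq\boldsymbol\Lambda. \tag{7e}$$

(i) The program is convex.

(ii) A triple $(\gamma,t,\mathbf G)$ extends to a feasible point if and only if

$$2\lambda_1<\gamma\quad\text{and}\quad\sum_{i=1}^n\phi(\gamma,\lambda_i)-\gamma\ln\delta\le t. \tag{8}$$

(iii) The program is a safe approximation of (3): at every feasible point, $\Pr\{\mathbf x^H\boldsymbol\Lambda\mathbf x>t\}\le\delta$.

*Proof:* (i) The objective is the convex function $\|\mathbf G\mathbf C_w^{1/2}\|_F^2+t$, where $\|\cdot\|_F$ is the Frobenius norm. Constraints (7b) and (7d) are linear. Constraint (7e) is the family of convex inequalities $\|(\mathbf{GH}-\mathbf I)\mathbf v\|^2\le\mathbf v^H\boldsymbol\Omega\mathbf v$, indexed by $\mathbf v$. By (6), $\phi$ is a maximum of linear functions of $(\gamma,a)$, so (7a) is convex.

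For (7c), let $\mathbf u_i$ be orthonormal eigenvectors of $\mathbf B^H\mathbf B$ belonging to the $\lambda_i$, and let $\mathbf V$ have $k$ orthonormal columns. The numbers $p_i=\|\mathbf V^H\mathbf u_i\|^2$ lie in $[0,1]$ and sum to $k$. Hence $\mathbf p\trianglelefteq(1,\dots,1,0,\dots,0)$, with $k$ ones, and (5) gives

$$\|\mathbf{BV}\|_F^2=\sum_i\lambda_ip_i\le\lambda_1+\dots+\lambda_k. \tag{9}$$

Equality holds for $\mathbf V=[\mathbf u_1,\dots,\mathbf u_k]$. Thus $S_k\{\boldsymbol\Lambda\mathbf C_x\}=\max_{\mathbf V}\|\mathbf{BV}\|_F^2$ is convex in $\mathbf G$.

(ii) If (8) holds, take $\boldsymbol\mu=\boldsymbol\lambda$ and $\boldsymbol\Omega=\boldsymbol\Lambda$. Conversely, at a feasible point $\sum_i\lambda_i=\mathrm{Tr}\{\boldsymbol\Lambda\mathbf C_x\}\le\mathrm{Tr}\{\boldsymbol\Omega\mathbf C_x\}$ by (7e), so (7c) and (7d) give $\boldsymbol\lambda\trianglelefteq\boldsymbol\mu$. In particular, $2\lambda_1\le2\mu_1<\gamma$. The weights $s_i=\gamma/(\gamma-2\lambda_i)$ are therefore positive and nonincreasing. Applying (6), (5), and (6) in turn, we get

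$$\sum_i\phi(\gamma,\lambda_i)=\sum_i\big[s_i\lambda_i-\gamma c(s_i)\big]\le\sum_i\big[s_i\mu_i-\gamma c(s_i)\big]\le\sum_i\phi(\gamma,\mu_i). \tag{10}$$

With (7a), this gives (8).

(iii) For real data, diagonalizing $\mathbf B^H\mathbf B$ gives $\mathbf x^H\boldsymbol\Lambda\mathbf x=\sum_i\lambda_i\eta_i^2$ with independent standard normal $\eta_i$. For $2a<\gamma$, the Gaussian integral is $E\{e^{a\eta_i^2/\gamma}\}=(1-2a/\gamma)^{-1/2}=e^{\phi(\gamma,a)/\gamma}$. Markov's inequality and (8) now yield

$$\Pr\{\mathbf x^H\boldsymbol\Lambda\mathbf x>t\}\le\exp\Big\{\frac1\gamma\Big(\sum_i\phi(\gamma,\lambda_i)-t\Big)\Big\}\le\delta. \tag{11}$$

Complex data affect only this last step, and are treated in Section 2.4. □

¹ The text of [3] available to us has $\boldsymbol\Omega\preceq\boldsymbol\Lambda$. This is a misprint: the Schur complement invoked there represents $\boldsymbol\Omega\succeq\boldsymbol\Lambda$, and with $\preceq$ the claim is false. Indeed, take $n=m=1$, $H=C_x=1$, $G=\Omega=\mu_1=0$, and $t=-\gamma\ln\delta$. This point would be feasible for every $\gamma>0$, yet $\Pr\{x^2>t\}\to1$ as $\gamma\to0$. We have also restored the conjugate transpose in $\mathbf G\mathbf C_w\mathbf G^H$.

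### 2.4. Complex case

The $\chi^2$ computation in [3] is the real one. We now allow any $\mathbf x$ with jointly Gaussian real and imaginary parts, circular or not.

Write $\mathbf x=\mathbf L\boldsymbol\zeta$, where $\boldsymbol\zeta$ is standard normal in $\mathbb R^{2n}$ and $\mathbf L\mathbf L^H=\mathbf C_x$, and put $\tilde{\mathbf B}=(\mathbf{GH}-\mathbf I)\mathbf L$. Since $\tilde{\mathbf B}\tilde{\mathbf B}^H=\mathbf B\mathbf B^H$, the eigenvalues of $\tilde{\mathbf B}^H\tilde{\mathbf B}$ are $\tilde{\boldsymbol\lambda}=(\lambda_1,\dots,\lambda_n,0,\dots,0)$.

Diagonalize the real quadratic form $\|\tilde{\mathbf B}\boldsymbol\zeta\|^2$ in a real orthonormal basis $\mathbf v_1,\dots,\mathbf v_{2n}$. Then $\mathbf x^H\boldsymbol\Lambda\mathbf x=\sum_{i=1}^{2n}\nu_i\eta_i^2$ with independent standard normal $\eta_i$, where the $\nu_i=\|\tilde{\mathbf B}\mathbf v_i\|^2$ are taken in nonincreasing order.

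Inequality (9) holds for any matrix. Applied to $\tilde{\mathbf B}$ and $\mathbf V=[\mathbf v_1,\dots,\mathbf v_k]$, it gives $\boldsymbol\nu\trianglelefteq\tilde{\boldsymbol\lambda}$, so $2\nu_1\le 2\lambda_1<\gamma$. Hence (10) applies with $(\boldsymbol\nu,\tilde{\boldsymbol\lambda})$ in place of $(\boldsymbol\lambda,\boldsymbol\mu)$. As $\phi(\gamma,0)=0$, it shows that $\sum_{i=1}^{2n}\phi(\gamma,\nu_i)\le\sum_{i=1}^n\phi(\gamma,\lambda_i)$. Therefore (11) holds with $\boldsymbol\nu$ in place of $\boldsymbol\lambda$. □

## 3. COMPARISON WITH EARLIER ARGUMENTS

In [3], two preliminary theorems establish a Chernoff bound and then rescale it by $\gamma$. Both are replaced here by (11). The main proof in [3] then takes three steps:

1. It argues that (7d) and (7e) are tight at the optimum, because the Majorization Principle requires equal total sums.
2. It quotes that principle to express $\boldsymbol\lambda$ as a convex combination of permutations of $\boldsymbol\mu$.
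3. It uses the symmetry and convexity of (7a) to pass from these permutations to $\boldsymbol\lambda$.

The single line (10) replaces all three. Equal sums are never needed, so optimality plays no role. The convexity of (7), largely left to the reader in [3], is also proved above.

The tightness of (7e) becomes a consequence rather than an ingredient. By the identity behind (5), the first inequality in (10) has slack at least $s_n\sum_i(\mu_i-\lambda_i)\ge s_n\mathrm{Tr}\{(\boldsymbol\Omega-\boldsymbol\Lambda)\mathbf C_x\}$. If $\boldsymbol\Omega\ne\boldsymbol\Lambda$, this is positive, and by (ii) $t$ can be decreased. Hence $\boldsymbol\Omega=\boldsymbol\Lambda$ at any optimum.

The shortest alternative we know would combine the Chernoff bound with four textbook results: the Tomić–Weyl inequality for weak majorization, Ky Fan's maximum principle, the convexity of perspective functions, and the Schur complement lemma. Our proof quotes none of them. Lemma 1 does the work of the first three, and the fourth is unnecessary.

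The individual ingredients are classical:

- Inequality (5) is Abel's, and (6) is the Legendre representation of the logarithm.
- Line (10) is the familiar tangent-line and summation proof of the Tomić–Weyl inequality, specialized to $\phi$; see [9], [10].
- Inequality (9) is Ky Fan's principle [11], with its usual weights $p_i$.
- Bound (11) is Chernoff's [12], scaled as in [3], [4].

What we add is the reduction of the whole theorem to Lemma 1 and (11), together with the complex case.

## 4. CONCLUSIONS

For zero-mean Gaussian data with known positive definite covariances, the program of [3], with its matrix inequality read as $\boldsymbol\Omega\succeq\boldsymbol\Lambda$, has been shown to be convex, safe, and equivalent to the Chernoff condition (8). Beyond basic linear algebra and the Gaussian Chernoff bound, the proof needs only summation by parts and $\ln z\le z-1$.

## 5. REFERENCES

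[1] N. Wiener, *Extrapolation, Interpolation, and Smoothing of Stationary Time Series*. New York: Wiley, 1949.

[2] Y. C. Eldar, A. Ben-Tal, and A. Nemirovski, "Robust mean-squared error estimation in the presence of model uncertainties," *IEEE Trans. Signal Processing*, vol. 53, pp. 168–181, 2005.

[3] S. A. Vorobyov, Y. C. Eldar, A. Nemirovski, and A. B. Gershman, "Probability-constrained approach to estimation of random Gaussian parameters," in *Proc. IEEE CAMSAP*, 2005.

[4] A. Nemirovski and A. Shapiro, "Convex approximations of chance constrained programs," *SIAM J. Optim.*, vol. 17, pp. 969–996, 2006.

[5] A. Ben-Tal and A. Nemirovski, *Lectures on Modern Convex Optimization*. Philadelphia, PA: SIAM, 2001.

[6] A. Ben-Tal, L. El Ghaoui, and A. Nemirovski, *Robust Optimization*. Princeton, NJ: Princeton Univ. Press, 2009.

[7] W. Xu, X. Wang, and S. Alshomrani, "Probability-constrained power optimization for multiuser MISO systems with imperfect CSI: A Bernstein approximation approach," arXiv:1303.4567, 2013.

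[8] K.-Y. Wang, A. M.-C. So, T.-H. Chang, W.-K. Ma, and C.-Y. Chi, "Outage constrained robust transmit optimization for multiuser MISO downlinks: Tractable approximations by conic optimization," arXiv:1108.0982, 2011.

[9] A. W. Marshall, I. Olkin, and B. C. Arnold, *Inequalities: Theory of Majorization and Its Applications*, 2nd ed. New York: Springer, 2011.

[10] C. P. Niculescu and F. Popovici, "The extension of majorization inequalities within the framework of relative convexity," *J. Inequal. Pure Appl. Math.*, vol. 7, no. 1, art. 27, 2006.

[11] K. Fan, "On a theorem of Weyl concerning eigenvalues of linear transformations I," *Proc. Nat. Acad. Sci. USA*, vol. 35, pp. 652–655, 1949.

[12] H. Chernoff, "A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations," *Ann. Math. Statist.*, vol. 23, pp. 493–507, 1952.
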